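# Average-case lower bounds for Newton LP methods

Claude

*Autonomous unpublished manuscript*

We construct arrangements of $m=2n+1$ hyperplanes in general position in $\mathbb R^n$ for which path following is slow in all but a fraction $1/m$ of the bounded cells. Feasible methods whose paths keep the complementarity products below a constant multiple of their mean need $\Omega(\sqrt m\,T)$ iterations to halve the duality gap $T$ times, for $T$ up to order $\sqrt m$. The same holds for primal–dual Newton steps in the wide neighborhood, from a well-centered start and for $T$ up to order $\sqrt m/\log m$. On a similar arrangement the classical long-step algorithm needs $\Omega(m^{3/4}T)$ iterations, for $T$ up to order $m^{3/4}$, and so is slower on average than the short-step algorithm.

*Key words:* Average-case complexity, Newton's method, central path, sign-invariant model.

## 1. Introduction

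The purpose of this paper is to decide whether the square root in the iteration bounds for interior methods survives averaging. Renegar and Shub [17] deduced from Smale's estimates [18] that three such methods halve the duality gap of a problem with $m$ inequalities in $O(\sqrt m)$ Newton steps. In practice far fewer steps suffice.

For the simplex method, the corresponding discrepancy was addressed by fixing arbitrary nondegenerate data and choosing the direction of each inequality at random. The expected number of pivots is then at most quadratic [1, 19]. Dedieu, Malajovich and Shub [7] carried this sign-invariant model over to interior methods and proved that the central path has average total curvature $O(n)$ (see also [8]). One might therefore hope that the model explains the small iteration counts. We show that it cannot.

Fix a matrix $A\in\mathbb R^{m\times n}$ with rows $a_i$, and vectors $b$, $c$. For $\delta\in\{\pm1\}^m$ consider the problem
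$$\min c^{\mathrm T}x\quad\text{subject to}\quad s_i:=\delta_i(a_ix-b_i)\ge0,\quad i=1,\dots,m.$$
The feasible regions with nonempty interior are the *cells* of a hyperplane arrangement. As in [7], we average over the bounded cells. The data are in *general position* if any $n$ of the hyperplanes meet in a single point, no $n+1$ meet, and the objective is nonconstant on every line of the arrangement.

By a *pair* we mean $(x,y)$ with $s>0$, $y>0$ and $\sum\delta_iy_ia_i^{\mathrm T}=c$. Its products, duality gap and mean product are
$$w_i:=s_iy_i,\qquad G:=\sum w_i,\qquad \mu:=G/m.$$
The pair is *central* if all $w_i=\mu$, and *$\rho$-balanced* if all $w_i\le\rho\mu$.

**Theorem 1.** *There is an absolute constant $\varepsilon>0$ with the following property. Let $m=2n+1$ be sufficiently large, and let $\rho\ge1$ and the integer $d\ge1$ satisfy $\rho d^3\le\sqrt m$. Then there are rational data in general position such that the following holds in all but a fraction $1/m$ of the bounded cells, whenever $1\le T\le\varepsilon\sqrt{m/(\rho d^3)}$.*

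*Suppose that a continuous path of $\rho$-balanced pairs leads from $G\ge1$ to $G\le2^{-T}$, and that its $x$-part consists of $S$ consecutive arcs, each contained in an affine subspace of dimension $d$. Then*
$$S\ge\varepsilon\,T\sqrt{m/(\rho d^5)}.$$

Nothing is assumed about how the arcs are computed. Line segments have $d=1$, and predictors of order $d$ are included. We will see that the theorem covers the three LP algorithms in [17]. It also covers methods that stay near the central path of the volumetric, Lee–Sidford, universal or entropic barrier. For $d=1$ and $\rho\ge2$ the bound is sharp up to a constant factor.

Long-step methods bound the products from below instead. For $0<\gamma<1$, let $\mathcal N(\gamma)$ be the set of pairs with all $w_i\ge\gamma\mu$. A *Newton step* with centering parameter $\sigma\in[0,1]$ and length $\alpha\in(0,1]$ adds $\alpha(\Delta x,\Delta y)$ to $(x,y)$, where
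$$\Delta s_i=\delta_ia_i\Delta x,\qquad \sum\delta_i\Delta y_ia_i^{\mathrm T}=0,\qquad y_i\Delta s_i+s_i\Delta y_i=\sigma\mu-w_i.$$
A *run* is a sequence of Newton steps with all iterates in $\mathcal N(\gamma)$, starting from a $(1/\gamma)$-balanced pair with $G=1$, for example the central one.

**Theorem 2.** *For each $\gamma$ there is $\varepsilon>0$ such that, for all sufficiently large $m=2n+1$, some rational data in general position have the following property. In all but a fraction $1/m$ of the bounded cells, and for $1\le T\le\varepsilon\sqrt m/\log m$, every run needs at least $\varepsilon\sqrt m\,T$ steps to reach $G\le2^{-T}$, however $\sigma$ and $\alpha$ are chosen at each step.*

The *long-step algorithm* [12, 14] chooses each $\sigma$ in a fixed interval $[\sigma_0,1-\sigma_0]$, where $0<\sigma_0\le\frac12$. It always takes the largest $\alpha$ that keeps the iterate in $\mathcal N(\gamma)$.

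**Theorem 3.** *For each $\gamma$ and $\sigma_0$ there is $\varepsilon>0$ such that, for all sufficiently large $m=2n+1$, some rational data in general position have the following property. In all but a fraction $1/m$ of the bounded cells, and for $1\le T\le\varepsilon m^{3/4}$, every run of the long-step algorithm needs at least $\varepsilon m^{3/4}T$ steps to reach $G\le2^{-T}$.*

In Section 2 we define the data. The feasible points are monic polynomials with prescribed signs on a geometric progression. A pair turns out to be a factorization of a polynomial that does not depend on the signs, so all bounded cells can be analyzed at once. The arrangement is a cyclic one, a type used by Deza and Xie [10] to study average diameters. The equation that arises is the secular equation of a rank-one update, and the orthogonality relation we use is classical (see Golub [11]). Section 3 locates its roots.

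In Section 4 we prove Theorem 1. For the worst case, Deza, Nematollahi and Terlaky [9] obtained $\sqrt m$ up to logarithmic factors from highly redundant Klee–Minty cubes. Mut and Terlaky [15] used such cubes to show that the exponent $\frac12$ cannot be lowered for the predictor–corrector method. Counting the pieces of a path in a neighborhood is also the approach of [2, 3, 4]. The exponential bounds in [2, 4] involve extremely large reductions of the gap and do not concern the cost of one halving.

In Sections 5 and 6 we prove Theorems 2 and 3. Todd and Ye [20] gave a worst-case lower bound of order $m^{1/3}$ for a differently delimited class of long-step methods. The known upper bound for the long-step algorithm is $O(mT)$. A heuristic probabilistic analysis by Mizuno, Todd and Ye [14] anticipates $O(T\log m)$ steps for it, and $O(m^{1/4}T)$ steps for the predictor–corrector method. Our theorems show that neither estimate holds for all sign-invariant distributions. We know of no earlier average-case lower bounds of this kind.

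Some limitations should be stated. The number $T$ counts bits of accuracy and is much smaller than the input length of our examples. The theorems concern particular sign-invariant distributions and say nothing about others, such as the standard Gaussian one. Infeasible methods are not treated, and Theorems 2 and 3 assume a common primal and dual step length. We do not know whether the exponent $\frac34$ is best possible.

Throughout, $m$ is sufficiently large and $e=(1,\dots,1)$. Implied constants are absolute in Sections 2–4 and Appendix A. Elsewhere they may depend on $\gamma$ and $\sigma_0$, but on nothing else.

## 2. The linear programs

The data depend on two integers $N$ and $k$. Given $\rho\ge1$, we always assume that
$$N\ge m^{1/5},\qquad k\ge N^2,\qquad \kappa:=\rho k/m\ \text{ is sufficiently small}.$$
Put
$$q:=1+1/N,\qquad \tau_i:=q^{\,i+k-m}.$$
Note that $q^k\ge2^{k/N}\ge2^N$, which exceeds any fixed power of $m$.

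Identify $x\in\mathbb R^n$ with $p(z)=z^n+x_1z^{n-1}+\dots+x_n$. Our problem is
$$\min\,(-x_1)\quad\text{subject to}\quad s_i=\delta_i\,p(\tau_i)\ge0,\quad i=1,\dots,m.$$
The objective is the sum of the roots of $p$. A monic polynomial of degree $n$ is determined by $n$ roots and cannot have $n+1$. If $n-1$ roots are fixed, the objective varies with the last one. Hence the data are in general position.

Let $J\subset\{1,\dots,m-1\}$ have $n$ elements. Define $\delta$ by $\delta_m=1$ and by requiring $\delta_j\ne\delta_{j+1}$ exactly for $j\in J$. The strictly feasible $p$ are then those with one root in each interval $(\tau_j,\tau_{j+1})$, $j\in J$. They form the interior of a bounded cell. An arrangement in general position has $\binom{m-1}{n}$ bounded cells [6], so we have found them all. A random bounded cell is thus a random $n$-element subset $J$ of $\{1,\dots,2n\}$.

Now we describe the pairs. Let $Q(z)=\prod(z-\tau_i)$. By Lagrange interpolation, $\sum F(\tau_i)/Q'(\tau_i)$ is the coefficient of $z^{m-1}$ in $F$ whenever $\deg F<m$. Consequently, for every monic $g$ of degree $m-n$, the formula
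$$\delta_iy_i=-g(\tau_i)/Q'(\tau_i)$$
solves the dual equations. By a dimension count it gives all solutions. Expanding $pg/Q$ in partial fractions, we obtain
$$\frac{p(z)g(z)}{Q(z)}=1-\sum_i\frac{w_i}{z-\tau_i}=:f(z).\tag{2.1}$$

The function $f$ is increasing between its poles. It has one root $r_j$ in each interval $(\tau_j,\tau_{j+1})$ and one root $r_m>\tau_m$. Therefore
$$p(z)=\prod_{j\in J}(z-r_j),\qquad g(z)=\prod_{j\notin J}(z-r_j).\tag{2.2}$$
The roots depend only on $w$. The cell merely distributes them between $p$ and $g$.

Call $i\in\{2,\dots,m-1\}$ a *corner* if $i-1\in J$ and $i\notin J$. Call the cell *typical* if any $t\ge C_0\log m$ consecutive indices in this range include at least $t/10$ corners.

We claim that, for a suitable absolute constant $C_0$, all but a fraction $1/m$ of the bounded cells are typical. Suppose first that membership in $J$ is decided by fair coins. Among $t$ consecutive indices, every second one is a corner independently with probability $\frac14$. By Hoeffding's inequality, the probability of fewer than $t/10$ corners is $\exp(-\Omega(t))\le m^{-4}$. There are at most $m^2$ sets of consecutive indices, and conditioning on $|J|=n$ multiplies probabilities by at most $m$. This proves the claim.

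From now on the cell is typical. For $1\le T\le k/N-1$, let
$$W:=\{i;\ 1.1\cdot2^{-T}<\tau_i<0.9\}.$$
Since $\ln q\le1/N$, we have $|W|=\Omega(NT)$. In particular, $W$ contains at least $|W|/10$ corners.

## 3. The front

In this section we show that there is a single index at which the roots change sides. Below it a root lies just to the left of each $\tau_i$ under consideration, and above it just to the right.

Call a pair *admissible* if it is $\rho$-balanced and $q^{-k}\le G\le1$. Fix an admissible pair. Put $\pi_i=w_i/G\le\rho/m$, and give $\mathbb R^m$ the inner product
$$\langle u,v\rangle:=\sum\pi_iu_iv_i,$$
with norm $\|\ \|$. Then $\|e\|=1$. Let $\hat e_i$ be the $i$th coordinate vector, scaled to norm one. Define the vector $\chi_z$ by $\chi_z(i):=z/(z-\tau_i)$. Directly from (2.1),
$$f(z)=1-\frac Gz\langle\chi_z,e\rangle,\qquad f(z)-f(z')=G\Big(\frac1{z'}-\frac1z\Big)\langle\chi_z,\chi_{z'}\rangle.\tag{3.1}$$
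In particular, $\chi_{r_1},\dots,\chi_{r_m}$ form an orthogonal basis.

Let $\zeta_i=(1+1/(2N))\tau_i$ be the midpoint of $[\tau_i,q\tau_i]$, and let $I_i=(\zeta_{i-1},\zeta_i]$. For $z$ in the closure of $I_i$, the inequality $q^j\ge1+j/N$ gives
$$0<\chi_z(h)-1\le\frac{3N}{i-h}\quad(h<i),\qquad 0<-\chi_z(h)\le\frac{3N}{h-i}\quad(h>i).\tag{3.2}$$

Call $i$ *high* if $i>m-3k$, that is, if $\tau_i>q^{-2k}$. For high $i$ and $z\ne\tau_i$ in the closure of $I_i$, split off the $i$th coordinate:
$$\chi_z=\tilde\chi_z+\beta_z\hat e_i,\qquad \beta_z=\sqrt{\pi_i}\,\chi_z(i).$$
Fewer than $3k$ indices exceed $i$, so (3.2) yields
$$\|\tilde\chi_z-e\|^2=O\big(\rho(N^2+k)/m\big)=O(\kappa).\tag{3.3}$$

At the endpoints of $I_i$ we have $|\chi_z(i)|=2N+1$. Hence $\|\chi_{\zeta_i}-e\|=O(\sqrt\kappa)$ for all $i\ge m-3k$. For such $i$ and $j$, (3.1) becomes
$$f(\zeta_i)=1-\frac G{\zeta_i}\big(1+O(\sqrt\kappa)\big),\qquad f(\zeta_j)-f(\zeta_i)=G\Big(\frac1{\zeta_i}-\frac1{\zeta_j}\Big)\big(1+O(\sqrt\kappa)\big).\tag{3.4}$$
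Thus $f(\zeta_i)$ is strictly increasing in $i$ in this range. It is negative for $i=m-3k$ and positive for $i=m$. The unique high index $l$ with
$$f(\zeta_{l-1})<0\le f(\zeta_l)$$
will be called the *front* of the pair. By (3.4),
$$0.9\,G\le\tau_l\le1.1\,G.\tag{3.5}$$

The signs of $f$ at the midpoints determine where the roots lie. For high $i<l$ the only root in $I_i$ is $r_{i-1}$, and for $i>l$ it is $r_i$. The interval $I_l$ contains both $r_{l-1}$ and $r_l$.

Orthogonality and (3.3) give $\beta_{r_{l-1}}\beta_{r_l}=-1+O(\sqrt\kappa)$. So at least one root $r^*\in I_l$ has $|\beta_{r^*}|\le2$, and hence $\|\chi_{r^*}\|\le3$. Fix any such $r^*$. We claim that every other root $r$, lying in $I_i$ with $i$ high, satisfies
$$1/|\beta_r|\le2\sqrt{\pi_i}\,|\chi_{r^*}(i)|.\tag{3.6}$$
For $i=l$ we have just seen this. For $i\ne l$,
$$0=\langle\chi_r,\chi_{r^*}\rangle=\langle\tilde\chi_r,\tilde\chi_{r^*}\rangle+\beta_r\sqrt{\pi_i}\,\chi_{r^*}(i)+\beta_{r^*}\sqrt{\pi_l}\,\chi_r(l).$$
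The first term on the right is $1+O(\sqrt\kappa)$ by (3.3), and the last is $O(\sqrt\kappa)$ by (3.2). The claim follows.

## 4. The barrier methods

In this section we prove Theorem 1 and apply it to specific methods. The following lemma says that a balanced path must turn in a new direction at every corner. It is proved in Appendix A.

**Lemma 4.** *Assume that $\kappa d^3$ is below a suitable absolute constant and that $d\le N/200$. Let $l_0<\dots<l_{d+1}\le l_0+80d$ be corners in $W$. For each $h$, let $(x^{(h)},y^{(h)})$ be an admissible pair whose function $f$ vanishes at $\zeta_{l_h}$. Then $x^{(0)},\dots,x^{(d+1)}$ are affinely independent.*

**Proof of Theorem 1.** Take $N=\lfloor\varepsilon_1\sqrt{m/(\rho d^3)}\rfloor$ and $k=N^2$, where $\varepsilon_1$ is a small absolute constant. Then $\kappa d^3\le\varepsilon_1^2$, $N=\Omega(m^{1/4})$ and $d\le m^{1/6}$. So the assumptions of Section 2 and of the lemma hold.

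Pass to a subpath that leads from $G=1$ to $G=2^{-T}$ with $G$ between these values. All its pairs are admissible. By (3.5), the front lies above $W$ at the beginning and below $W$ at the end. Hence for each $i\in W$ there is a first time $\theta_i$ at which $f(\zeta_i)=0$. Since $f(\zeta_i)$ is increasing in $i$ at all times, $\theta_i$ is strictly decreasing in $i$.

Divide the corners in $W$ into groups of $d+2$ consecutive ones, discarding the remainder. There are at least $|W|/(40d)$ groups. At least half of them span no more than $80d$ indices. By the lemma, the points visited at the times $\theta_i$ of such a group do not lie on one arc. So some arc ends strictly between the first and the last of these times. Different groups give disjoint time intervals, and therefore
$$S\ge|W|/(80d)=\Omega(NT/d).\qquad\square$$

Now let $F$ be a barrier for the cell, and let $\xi(t)$ minimize $c^{\mathrm T}x+tF(x)$. We claim that for each barrier named in the introduction there is a dual feasible $y\ge0$ with
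$$y_is_i(\xi(t))\le t\ \text{ for all }i,\qquad \sum y_is_i(\xi(t))\ge nt.\tag{4.1}$$
It suffices to write $-\nabla F=\sum\lambda_i\delta_ia_i^{\mathrm T}/s_i$ with $0\le\lambda_i\le1$ and $\sum\lambda_i\ge n$, for then we may take $y_i=t\lambda_i/s_i$.

For the logarithmic barrier, $\lambda_i=1$. For the volumetric barrier [21] the $\lambda_i$ are leverage scores, and for the Lee–Sidford barrier [13] they are Lewis weights. In both cases they lie in $[0,1]$ and sum to $n$.

The universal barrier [16] is the logarithm of the volume of the polar body. Since the cell is a simple polytope, it equals, up to an additive constant,
$$\ln\sum_B\frac{|\det A_B|}{\prod_{i\in B}s_i},$$
where $B$ runs over the sets of constraints active at the vertices. So $\lambda_i$ is the probability that $i\in B$ under a certain distribution on $n$-element sets.

For the entropic barrier [5], $\xi(t)$ is the mean of the density proportional to $\exp(-c^{\mathrm T}x/t)$ on the cell. Let $\varphi_i$ be the resulting density of $s_i$, and put $y_i=t\varphi_i(0)$. Apply the divergence theorem to the density times a constant field, and to the density times $x-\xi(t)$. This gives dual feasibility and $\sum y_is_i(\xi(t))=nt$. A log-concave density on $[0,\infty)$ has a nondecreasing hazard rate, so $\varphi_i(0)$ times the mean of $s_i$ is at most one. This proves (4.1).

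Consider now a continuous primal path such that the slacks of each of its points are within a constant factor $\Lambda$ of those of some $\xi(t)$. By (4.1) and a small perturbation of $y$, each point belongs to a pair with all $w_i<4\Lambda^2\mu$ and $G=\Theta(mt)$. The inequalities $w_i<4\Lambda^2\mu$ are convex in $y$ and open in $x$. So a partition of unity makes $y$ continuous along the path, without changing it at the endpoints.

Theorem 1 therefore applies with $\rho=4\Lambda^2$. The polygons through the iterates of the three LP algorithms in [17] qualify with $\Lambda=2$. Thus their bound of $O(\sqrt m)$ steps per halving is attained on average.

Finally, we check that the dependence on $\rho$ is sharp. In any linear program, join two central pairs with mean products $t>t'$ by a segment. The numbers $s_iy_i'+s_i'y_i$ are each at least $2\sqrt{tt'}$, and they sum to $m(t+t')$. It follows that along the segment
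$$t'\le w_i\le\mu+\tfrac14m(\sqrt t-\sqrt{t'})^2.$$
Taking $\sqrt{t/t'}=1+\sqrt{\rho/m}$ shows that $O(T\sqrt{m/\rho})$ segments suffice when $2\le\rho\le m$. The left inequality shows that $O_\gamma(T)$ segments suffice in $\mathcal N(\gamma)$. Theorem 2 is therefore a property of Newton directions, and does not follow from the shape of the neighborhood.

## 5. The primal–dual algorithms

In this section we prove Theorem 2. Put $\rho=64/\gamma$ and $k=\lfloor\varepsilon_2m\rfloor$, where $\varepsilon_2$ is a sufficiently small constant. We leave $N$ unspecified for now, since the estimates are needed again in Section 6.

Consider an admissible pair in $\mathcal N(\gamma)$ and a Newton direction at it. Put $u_i=\Delta s_i/s_i$, $v_i=\Delta y_i/y_i$ and $\phi_i=\sigma\mu/w_i-1$. Then
$$u+v=\phi,\qquad|\phi_i|\le1/\gamma,\qquad\langle\phi,e\rangle=\sigma-1.$$
We have $u_i=\Delta p(\tau_i)/p(\tau_i)$ with $\deg\Delta p<n$. By (2.2) and partial fractions, the vectors of this form make up the subspace
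$$U:=\operatorname{span}\{\chi_{r_j};\ j\in J\}.$$
Similarly $v\in U^\perp$. Hence $u$ and $v$ are the orthogonal projections of $\phi$ on $U$ and $U^\perp$. Since $\pi_i\ge\gamma/m$,
$$\|u\|,\ \|v\|=O(1),\qquad|u_i|,\ |v_i|=O(\sqrt m).\tag{5.1}$$

After a step of length $\alpha$ we have $\mu^+=(1-\alpha+\alpha\sigma)\mu$ and
$$w_i^+-\gamma\mu^+=(1-\alpha)(w_i-\gamma\mu)+\alpha\sigma(1-\gamma)\mu+\alpha^2w_iu_iv_i.\tag{5.2}$$
The right side is either termwise nonnegative or concave in $\alpha$. So a step that ends in $\mathcal N(\gamma)$ still does so when shortened.

Let $P_i$ be the squared norm of the projection of $\hat e_i$ on $U$, and let $\omega_i:=P_i/(1-P_i)$. Equivalently,
$$\omega_i=\max_{x'\ne0}\frac{(y_i/s_i)(a_ix')^2}{\sum_{h\ne i}(y_h/s_h)(a_hx')^2}.\tag{5.3}$$
If $i$ is high and $r$ is a root in $I_i$, then $\hat e_i$ is within distance $2/|\beta_r|$ of the line spanned by $\chi_r$. Therefore
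$$1-P_i\le4/\beta_r^2\ \text{ if }p(r)=0,\qquad P_i\le4/\beta_r^2\ \text{ if }g(r)=0.\tag{5.4}$$
If $i$ is not the front $l$, then $1/\beta_r^2=O(N^2/m)=O(\kappa)$ by (3.6) and (3.2). For a high corner $i$ we conclude that
$$\omega_i=\Omega(1/\kappa)\ \text{ if }i<l,\qquad\omega_i=O(\kappa)\ \text{ if }i>l.\tag{5.5}$$

We now establish three facts about a step from an admissible pair in $\mathcal N(\gamma)$ to a pair in $\mathcal N(\gamma)$.

**(a)** *Let $R=\max(16/\gamma,\ \max_iw_i/\mu)$. Then $R^+\le R$ if $\alpha\le3\sigma$, and $R^+\le(1+\frac12\alpha^2)R$ if $\alpha\le\frac12$.*

Indeed, $w_i^+=w_i(1+\alpha u_i)(1+\alpha v_i)\le w_i(1+\frac12\alpha\phi_i)^2$. Hence
$$\sqrt{w_i^+/\mu}\le(1-\tfrac12\alpha)\sqrt R+\frac{\alpha\sigma}{2\sqrt\gamma}\le(1-\tfrac12\alpha+\tfrac18\alpha\sigma)\sqrt R.$$
The square of the last factor in parentheses is at most $1-\alpha+\frac14\alpha\sigma+\frac14\alpha^2$. Dividing by $\mu^+/\mu=1-\alpha+\alpha\sigma$ gives both assertions.

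**(b)** *If $\mu^+\ge\frac12\mu$, then each $\omega_i$ changes by a factor in $[1/K,K]$, where $K\ge2$ depends only on $\gamma$.*

The positive numbers $1+\alpha u_i$ and $1+\alpha v_i$ have sum at most $2+1/\gamma$. Their product is $w_i^+/w_i\ge\gamma/(2\rho)$. Both are therefore $\Theta(1)$, and (5.3) applies.

**(c)** *If $R\le32/\gamma$, $G\ge2q^{-k}$ and $\sigma\le\frac12$, then $\alpha<\alpha_0:=16C_0(\log m)/N$.*

Suppose not, and shorten the step to $\alpha=\alpha_0$. By (a), the new pair is admissible. Write $w_i^+=w_i(1+\alpha\phi_i+\psi_i)$, where $\psi_i=\alpha^2u_iv_i$. Since $0<w_i^+/w_i\le\rho/\gamma$, we have $|\psi_i|=O(1)$. By (5.1), $\sum\pi_i|\psi_i|=O(\alpha^2)$. Thus $\|\psi\|=O(\alpha)$, and also $\langle\psi,e\rangle=0$. For high $i$ it follows that
$$f^+(\zeta_i)-f(\zeta_i)=-\frac G{\zeta_i}\langle\alpha\phi+\psi,\chi_{\zeta_i}\rangle=\frac G{\zeta_i}\,\alpha\big(1-\sigma+O(\sqrt\kappa)\big)\ge\frac G{\zeta_i}\cdot\frac\alpha4.$$
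For high $i<l$, (3.4) gives
$$f(\zeta_i)\ge f(\zeta_i)-f(\zeta_l)\ge-\frac G{\zeta_i}\cdot\frac{2(l-i)}N.$$
So the front drops by at least $\lfloor\alpha N/8\rfloor=\lfloor2C_0\log m\rfloor$. Since the cell is typical, some corner $i$ lies strictly between the two fronts. By (5.5), $\omega_i$ is multiplied by $O(\kappa^2)$. This contradicts (b) and proves (c).

Now let $1\le T\le k/N-1$, and stop a run at its first iterate with $G\le2^{-T}$. Assume that
$$\text{either }3\alpha_0T\le1,\quad\text{or every step has }\sigma\ge\sigma_0.\tag{5.6}$$
We claim that all iterates have $R\le32/\gamma$ and all steps have $\mu^+\ge\frac12\mu$. In particular, all iterates are admissible.

We argue by induction, starting from $R=16/\gamma$. A step with $\sigma>\frac12$ has $\mu^+\ge\frac12\mu$, and by (a) it does not increase $R$. A step with $\sigma\le\frac12$ has $\alpha<\alpha_0$ by (c), so again $\mu^+\ge\frac12\mu$. Under the second alternative in (5.6) we have $\alpha_0\le3\sigma_0$, and such a step does not increase $R$ either.

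Under the first alternative, note that each step with $\sigma\le\frac12$ multiplies $G$ by at most $\exp(-\alpha/2)$, while $G$ stays above $2^{-T-1}$. The lengths of these steps therefore sum to at most $3T$, and their squares to at most one. By (a), $R$ grows in total by a factor of at most $\exp(\frac12)<2$. This proves the claim.

**Proof of Theorem 2.** Take $N=\lfloor\sqrt k\rfloor$. The first alternative in (5.6) holds if $\varepsilon$ is small. Let $i\in W$ be a corner. By (3.5) and (5.5), $\omega_i>1$ at the start of the run and $\omega_i<1$ at its end. At the first iterate with $\omega_i\le1$ we have $\omega_i\ge1/K$ by (b). So the front of this iterate is $i$, by (5.5). Different corners thus give different iterates, and the run has at least $|W|/10=\Omega(\sqrt m\,T)$ steps. $\square$

## 6. The long-step algorithm

In this section we prove Theorem 3. We keep $\rho$ and $k$ as before, but space the $\tau_i$ more widely by taking
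$$N=\lfloor\varepsilon_3m^{1/4}\rfloor,$$
with $\varepsilon_3$ a small constant. We will show that at each corner the algorithm is driven to the boundary of $\mathcal N(\gamma)$ and takes $\Omega(\sqrt m)$ very short steps there.

The second alternative in (5.6) holds, and $k/N=\Omega(m^{3/4})$. So for $T\le\varepsilon m^{3/4}$ all iterates are admissible, and (b) applies to all steps.

Let $l\in W$ be a corner. Call an iterate *mixed at $l$* if $K^{-3}\le\omega_l\le K^3$. By (5.5), its front is then $l$. We claim that at such an iterate
$$u_l=\Omega(\sqrt m),\qquad|u_i|=O(N)\ \text{ for all }i\ne l.\tag{6.1}$$

For the first assertion, let $r=r_{l-1}$ and $r'=r_l$. Then $p(r)=0=g(r')$ and $\beta_r<0<\beta_{r'}$. Since the iterate is mixed, (5.4) shows that both $\beta_r$ and $\beta_{r'}$ are $O(1)$. By (3.3),
$$\|(\beta_{r'}-\beta_r)\hat e_l-(\chi_{r'}-\chi_r)\|=O(\sqrt\kappa).$$
Moreover $\langle u,\chi_{r'}\rangle=0$ and $\langle u,\chi_r\rangle=\langle\phi,\chi_r\rangle=\sigma-1+O(\sqrt\kappa)$. Taking the inner product with $u$ gives
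$$(\beta_{r'}-\beta_r)\sqrt{\pi_l}\,u_l=1-\sigma+O(\sqrt\kappa)\ge\tfrac12\sigma_0,$$
which proves the first assertion.

For the second, note that $\pi_iu_i^2\le P_i\|u\|^2$ and $\pi_iv_i^2\le(1-P_i)\|v\|^2$. If $i\ne l$ is high, then $\min(P_i,1-P_i)=O(N^2/m)$ by (5.4). Hence one of $u_i$, $v_i$ is $O(N)$. So is the other, since their sum is bounded. The indices that are not high are treated in Appendix B.

By (6.1), a mixed iterate has $-u_lv_l=\Omega(m)$ and $|u_iv_i|=O(N^2)$ for $i\ne l$. Applying (5.2) to the index $l$ shows that the step taken has $\alpha=O(m^{-1/2})<1$. Because the step is as long as possible, $w_i^+=\gamma\mu^+$ for some $i$. For this index, (5.2) implies
$$|u_iv_i|\ge\frac{\sigma(1-\gamma)}{\rho\,\alpha}=\Omega(\sqrt m).$$
If $\varepsilon_3$ is small enough, this forces $i=l$. Thus *every step from an iterate mixed at $l$ ends with $w_l^+=\gamma\mu^+$.*

Next, suppose that a mixed iterate already has $w_l=\gamma\mu$. Then the first term in (5.2) vanishes for $i=l$, and so $\alpha=O(1/m)$. By (5.1) and (5.3), the step multiplies $\omega_l$ by only $1+O(m^{-1/2})$.

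**Proof of Theorem 3.** Let $l\in W$ be a corner. As in the proof of Theorem 2, some iterate has $1/K\le\omega_l\le1$. The next iterate has $K^{-2}\le\omega_l\le K$ and $w_l=\gamma\mu$. By the two preceding paragraphs, the following $\Omega(\sqrt m)$ iterates are all mixed at $l$. They have front $l$, and hence $G>2^{-T}$ by (3.5). Summing over the corners in $W$, the number of steps is
$$\Omega(\sqrt m\,|W|)=\Omega(m^{3/4}T).\qquad\square$$

## Appendix A

Here we prove Lemma 4. We compare each $x^{(h)}$ with a vertex of the cell, and then separate the vertices by contour integrals.

Let $p_h$ be the polynomial corresponding to $x^{(h)}$. Since $l_h\notin J$, the polynomial
$$V_h(z):=\prod_{j\in J,\ j<l_h}(z-\tau_{j+1})\prod_{j\in J,\ j>l_h}(z-\tau_j)$$
is monic of degree $n$. Let
$$\mathcal R:=\{z\in\mathbb C;\ q^{-k}\le\operatorname{Re}z\le\zeta_m,\ \ |z-\tau_i|\ge\tau_i/(3N)\text{ for all }i\}.$$
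We claim that
$$p_h(z)=V_h(z)\big(1+O(\kappa)\big)\quad\text{for }z\in\mathcal R.\tag{A.1}$$

Work with the $h$th pair, and write $l=l_h$. Its front is $l$, and we may take $r^*=r_l=\zeta_l$, which is not a root of $p_h$. The quotient $p_h/V_h$ is a product of factors $1-(r-\tau_i)/(z-\tau_i)$ with distinct indices $i$.

If $i$ is high, then $r\in I_i$, and (3.6) gives
$$|r-\tau_i|=r\sqrt{\pi_i}/|\beta_r|\le4\pi_i\tau_i|\chi_{\zeta_l}(i)|.$$
By the Cauchy–Schwarz inequality,
$$\sum_{i\text{ high}}\frac{|r-\tau_i|}{|z-\tau_i|}\le4\Big(\sum_{i\text{ high}}\pi_i\chi_{\zeta_l}(i)^2\Big)^{1/2}\Big(\sum_i\frac{\pi_i\tau_i^2}{|z-\tau_i|^2}\Big)^{1/2}.$$
The first sum on the right is $O(\kappa)$, because $\|\chi_{\zeta_l}-e\|^2=O(\kappa)$ and the high indices have total weight at most $3\kappa$. In the second sum, the term with $\operatorname{Re}z\in I_i$ is at most $9N^2\rho/m$. The other terms can only grow when $z$ is replaced by $\operatorname{Re}z$, so their sum is $O(\kappa)$ by (3.3).

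If $i$ is not high, then $|r-\tau_i|\le q^{-2k}$ and $|z-\tau_i|\ge\frac12q^{-k}$. These indices contribute at most $2mq^{-k}\le\kappa$ in all. This proves (A.1).

Put $\eta=\tau_{l_0}/N$. Since $d\le N/200$, all $\tau_i$ with $l_0\le i\le l_{d+1}+1$ lie in $[\tau_{l_0},2\tau_{l_0}]$, and consecutive ones differ by between $\eta$ and $2\eta$. Let $\nu_h$ be the sum of the roots of $V_h$. There is an element of $J$ strictly between any two corners, so
$$\nu_{h+1}-\nu_h\ge\eta,\qquad\nu_{d+1}-\nu_0=O(d\eta).$$

For $h'>h$,
$$\frac{V_{h'}(z)}{V_h(z)}=\prod_{j\in J,\ l_h<j<l_{h'}}\frac{z-\tau_{j+1}}{z-\tau_j}.$$
After cancellation, the zeros and poles of this function are simple and alternate. Hence its residues all have the same sign. Their sum is $\nu_h-\nu_{h'}$, as one sees by expanding at infinity. The same statements hold for $h'<h$. In both cases,
$$|V_{h'}/V_h|\le1+3|\nu_{h'}-\nu_h|/\eta=O(d)\quad\text{on }\mathcal R.\tag{A.2}$$

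For $0\le h\le d$, let $\Gamma_h$ be the positively oriented boundary of the rectangle
$$\zeta_{l_h}\le\operatorname{Re}z\le\zeta_{l_{d+1}},\qquad|\operatorname{Im}z|\le\eta.$$
It lies in $\mathcal R$ and has length $O(d\eta)$. It encloses all poles of $V_{h'}/V_h$ if $h'>h$, and none if $h'\le h$.

Suppose now that $\sum\lambda_{h'}p_{h'}=0$, where $\sum\lambda_{h'}=0$ and $\max|\lambda_{h'}|=1$. Divide by $V_h$ and integrate over $\Gamma_h$. By (A.1), (A.2) and the residue theorem,
$$\Phi_h:=\sum_{h'>h}\lambda_{h'}(\nu_{h'}-\nu_h)=O(d^3\kappa\eta).$$
Setting $\Phi_{d+1}=0$, we have
$$\Phi_h-\Phi_{h+1}=(\nu_{h+1}-\nu_h)\sum_{h'>h}\lambda_{h'}.$$
So every tail sum of the $\lambda_{h'}$ is $O(d^3\kappa)$. Since the full sum vanishes, every $\lambda_{h'}$ is $O(d^3\kappa)$. This is impossible when $d^3\kappa$ is small. $\square$

## Appendix B

Here we complete the proof of (6.1). For an admissible pair in $\mathcal N(\gamma)$ and an index $i$ that is not high, we show that $|u_i|=O(\log^3m)$.

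Write $\chi_j$ for $\chi_{r_j}$, and expand $\phi=\sum\lambda_j\chi_j$. Since $u$ is the part of this sum over $j\in J$, it suffices to bound $\sum_j|\lambda_j\chi_j(i)|$.

First consider the roots $r_j>G/m$. They exceed $2q^{-2k}\ge2\tau_i$, so they lie in high intervals and have $0<\chi_j(i)\le2$. By (3.3) and (3.6), the sum of $\|\chi_j\|^{-2}$ over these roots is at most
$$\|\chi_{r^*}\|^{-2}+4\|\chi_{r^*}\|^2=O(1).$$
Also $\sum\lambda_j^2\|\chi_j\|^2=\|\phi\|^2=O(1)$. By the Cauchy–Schwarz inequality, these roots contribute $O(1)$.

Now let $r_j\le G/m$, and put $X_j=\max_h|\chi_j(h)|$. Then $X_j\ge\chi_j(j)\ge N$. Since $r_j\in I_j\cup I_{j+1}$, (3.2) gives
$$|\chi_j(h)|\le1+\frac{3N}{|h-j|-1}\quad\text{for }|h-j|\ge2,\tag{B.1}$$
and the summand $1$ can be omitted when $h>j$. The negative entries of $\chi_j$ are those with $h>j$, so their absolute values sum to $O(X_j\log m)$. By (3.1), $\langle\chi_j,e\rangle=r_j/G\le1/m$. As all $\pi_h$ are $\Theta(1/m)$, it follows that
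$$\sum_h|\chi_j(h)|=O(X_j\log m).$$

This has two consequences. First, the entries with $h\le j$ exceed one, so $1/X_j=O((\log m)/j)$. Second,
$$|\lambda_j|=|\langle\phi,\chi_j\rangle|/\|\chi_j\|^2=O((\log m)/X_j).$$
Use $|\chi_j(i)|\le X_j$ for $|i-j|\le1$, and (B.1) with $X_j\ge N$ otherwise. The roots under consideration then contribute at most
$$O(\log m)\Big(3+\sum_j\frac{\log m}{j}+\sum_{j:\,|i-j|\ge2}\frac3{|i-j|-1}\Big)=O(\log^3m).\qquad\square$$
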